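\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Unperturbed Gradient Descent Learns Fixed Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parities are the standard example of targets on which gradient methods fail. \citet{ss} proved that perturbed gradient descent with Gaussian initialization cannot learn any fixed large parity, because the relevant gradient is exponentially small. We ask what this small gradient does when the perturbation is removed, and show that it suffices for learning. For every parity of even size at least $4$, four steps of exact gradient descent on a single ReLU neuron, with the squared loss and step sizes at most $1$, recover the support and weakly learn the parity with inverse-polynomial probability. For every parity of size at least $3$, a one-hidden-layer ReLU network of polynomial width, trained layer by layer with weight decay, classifies all inputs correctly after polynomially many steps. Both results use Gaussian initialization. They follow from a new property of random linear threshold functions: with inverse-polynomial probability, the Fourier coefficients adjacent to a given set are themselves the weights of a threshold function that differs from a dictator at exactly two points.
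\end{abstract}

\section{Introduction}\label{sec:intro}

The parities $p_S(x)=\prod_{i\in S}x_i$ on $\{\pm1\}^d$ are easy to learn by linear algebra, yet gradient methods fail on them in practice \citep{sss}. Statistical query (SQ) lower bounds explain this for a worst-case set $S$ \citep{kearns}, and symmetry arguments extend the explanation to fixed sets whose size is far from $0$ and $d$ \citep{ab}. \citet{ss} treated every fixed large $S$. They showed that the Fourier coefficients of a linear threshold function with Gaussian weights are exponentially small in $|S|$, and deduced that perturbed gradient descent makes no progress. \citet{achk} proved a related result for $|S|\geq d/2$.

All of these lower bounds add noise to the gradient. It is tempting to regard the noise as a device of the proof, since an exponentially small gradient seems useless in any case. However, the single-neuron problem of \citet{ss} gives reason for doubt. There, an unperturbed step has the form
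\begin{equation}\label{eq:update}
w~\mapsto~(1-\eta)w+2\eta\, g_S(w)~,
\end{equation}
where $g_S(w)$ is a vector of Fourier coefficients of the threshold function with weights $w$. The first term erases the initialization, and $g_S$ is invariant to the scale of $w$. Thus, only the direction of $g_S$ matters. For $\eta=1$, gradient descent repeatedly replaces the weights of a threshold function by some of its own high-degree Fourier coefficients. \emph{Where does this iteration lead?}

We show that with inverse-polynomial probability, it turns a Gaussian vector into an exact multiple of a $\pm1$ vector in two steps. From there the parity can be learned. Our results are the following:
\begin{itemize}
\item For a single ReLU neuron and the squared loss, and any $S$ of even size $k\geq4$, four gradient steps from a Gaussian initialization reach a neuron with support exactly $S$ and loss at most $1-1/(4k^2)$, with probability $1/\mathrm{poly}(d)$. The step sizes lie in $(0,1]$ and depend only on $d$ and $k$. For the full parity, they all equal $1$. With perturbations, the probability of reaching such a loss is exponentially small in $k$.
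\item For any $S$ of size at least $3$, a one-hidden-layer ReLU network of polynomial width, with Gaussian initialization and layerwise training on the regularized linear loss, computes $p_S$ in sign on \emph{all} inputs, with high probability. This tolerates noise of relative size $3^{-d}$. For $|S|=\Omega(d)$, the noise level at which this training procedure breaks down is therefore $\exp(-\Theta(d))$.
\item Both results rest on a theorem about the joint law of the Fourier coefficients of a random threshold function. For Gaussian $w$, with probability $1/\mathrm{poly}(d)$, the function $x\mapsto\sign(g_S(w)^\top x)$ agrees with $\pm x_1$ everywhere except at one antipodal pair of points. The next population gradient is then a scaled gradient on a single example.
\end{itemize}

The closest positive results start from discrete weights. \citet{barak} observed that at a $\pm1$ weight vector, the population gradient reveals $S$ through a gap in the Fourier spectrum of majority. They used this to learn sparse parities with width exponential in $k$, and left Gaussian initialization open. \citet{singh} also study the exchange of width for gradient precision, for constant $k$. \citet{ab} and \citet{achk} learn full and almost-full parities from Rademacher initialization, and the latter paper contrasts this with Gaussian initialization. \citet{as} and \citet{akmss} learn all parities, using networks and initializations built to simulate another algorithm. We are not aware of an earlier result that learns parities of all sizes with a Gaussian-initialized ReLU network of polynomial size. On the negative side, \citet{bs} discuss the gap between added noise and actual training, and prove lower bounds for plain SGD on multi-index models.

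Our results concern exact or exponentially accurate population gradients, so they contradict neither the SQ bounds nor the experiments. The polynomials we obtain also have very large degree. The point is that these hardness results cannot be extended to unperturbed gradient descent, even for one neuron with a standard initialization.

\secref{sec:prelim} fixes notation. \secref{sec:single} treats single neurons and states the result on threshold functions, \secref{sec:layer} treats networks, and \secref{sec:conclusion} lists open questions. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The input $x$ is uniform on $\{\pm1\}^d$. We write $[z]_+=\max\{z,0\}$, set $\sign(0)=0$, and let $k=|S|$. For a vector $a$, the vector $a_S$ agrees with $a$ on $S$ and is zero elsewhere. The norm $\norm{\cdot}$ is Euclidean. Our algorithms treat the input coordinates symmetrically, so we assume that $1,2\in S$. For even $k$, define
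\[
g_S(w)~=~\tfrac12\,\E_x\left[p_S(x)\,\sign(w^\top x)\,x\right]~,\qquad \epsilon~=~(-1)^{k/2-1}~.
\]
The $i$-th entry of $2g_S(w)$ is the Fourier coefficient of $\sign(w^\top x)$ at $S\triangle\{i\}$. The expression inside the expectation is even in $x$, so $g_S(w)\in 2^{-d}\mathbb{Z}^d$. Throughout, $d$ is larger than a universal constant, and asymptotic notation is uniform in $S$.

\paragraph{Gradient Descent.} Given an objective $F$, we draw $\theta_0\sim\Ncal(0,\sigma^2I)$ and iterate
\[
\theta_{t+1}=\theta_t-\eta_t\nabla F(\theta_t)-\xi_t~,
\]
with independent $\xi_t\sim\Ncal(0,\tau^2I)$. \citet{ss} take $\tau=\sigma$, and unperturbed gradient descent is the case $\tau=0$. The derivative of the ReLU at $0$ may be any fixed number in $[0,1]$.

\section{Single Neurons}\label{sec:single}

In this section $k\geq4$ is even, and the objective is\footnote{Theorem 5 of \citet{ss} is stated with a bias term, but its proof uses the identity $\E_x[w^\top x]_+^2=\norm{w}^2/2$, which requires zero bias. We therefore work with the bias-free neuron. Such a neuron is uncorrelated with every parity of odd size at least $3$.}
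\[
F_S(w)~=~\E_x\left[\left([w^\top x]_+-p_S(x)\right)^2\right]~.
\]
Pairing $x$ with $-x$, and using $\E_x[p_S(x)x]=0$, gives
\begin{equation}\label{eq:F}
F_S(w)=1+\tfrac12\norm{w}^2-2w^\top g_S(w)~,\qquad \nabla F_S(w)=w-2g_S(w)~.
\end{equation}
Inputs with $w^\top x=0$ cancel in pairs, whichever derivative is used at $0$. Hence an unperturbed step is given by \eqref{eq:update}. \citet[Theorems 4 and 5]{ss} exhibit a neuron (up to the sign of its output) with loss at most $1-1/(8k^2)$, and show that perturbed gradient descent improves on the trivial loss $1$ only by an exponentially small amount.

\subsection{Main Result}

\begin{theorem}\label{thm:single}
There is a universal constant $C$ with the following property. For every large $d$ and even $4\leq k\leq d$ there is $\eta^*\in(0,1]$, equal to $1$ if $k=d$, such that for every $S$ of size $k$ and every $\sigma>0$, unperturbed gradient descent on $F_S$ with step sizes $(1,1,\eta^*,1)$ satisfies, with probability at least $d^{-C}$,
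\[
\mathrm{supp}(w_4)=S~,\qquad \nabla F_S(w_4)=0~,\qquad F_S(w_4)~\leq~1-\frac{1}{4k^2}~.
\]
\end{theorem}

In particular, polynomially many random restarts succeed with high probability. Proposition~\ref{prop:noise} below confirms that the same step sizes fail once noise is added.

To state the result behind the theorem, call $y\in\reals^d$ an \emph{almost-dictator} if
\[
0~<~\sum_{i\geq2}|y_i|-|y_1|~<~2\min_{i\geq2}|y_i|~.
\]
In the weighted majority vote with weights $y$, the first voter then wins unless all the others are opposed.

\begin{theorem}\label{thm:key}
For every large $d$ and every $S\supseteq\{1,2\}$ of even size,
\[
\Pr_{w\sim\Ncal(0,I_d)}\left(g_S(w)\text{ is an almost-dictator}\right)~\geq~d^{-1500}~.
\]
\end{theorem}

We have not tried to optimize the exponent. For comparison, $w$ itself is an almost-dictator with probability at most $e^{-\Omega(d)}$.

\subsection{Proof Sketch of \thmref{thm:key}}

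Write $w=(s_1,s_2,v)$. Each entry of $g_S(w)$ is an integral, over frequencies $t>0$, of a product of sines and cosines of the numbers $tw_i$. If a short window around one frequency $\omega$ dominates, then for small $s_1,s_2$ the vector $g_S(w)$ is nearly proportional to
\[
\left(b_0\cot(\omega s_1),~b_0\cot(\omega s_2),~b_3,\ldots,b_d\right)~,
\]
where the $b_i$ depend only on $v$. If the low frequencies dominate, the same holds with $1/s_j$ in place of $\cot(\omega s_j)$. In either case, if all the $|b_i|$ are within polynomial factors of each other, then an inverse-polynomial fraction of the pairs $(s_1,s_2)$ yields an almost-dictator.

We show by a size-biasing argument that with inverse-polynomial probability, one exponentially large frequency dominates all other high frequencies. If the low frequencies are at most polynomially larger, we suppress them by taking $s_1,s_2$ small. Otherwise they dominate. Their contribution is then close to a polynomial of degree $\mathrm{poly}(d)$ in each variable, and its second derivatives in all coordinates coincide. We use these two facts to compare the $b_i$.

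\subsection{Proof of \thmref{thm:single}}

We first evaluate $g_S$ at almost-dictators and at sign vectors.

\begin{lemma}\label{lem:dict}
Let $y$ be an almost-dictator, and let $x^*=(-\sign(y_1),\sign(y_2),\ldots,\sign(y_d))$. Then $y^\top x\neq0$ for all $x\in\{\pm1\}^d$, and $g_S(y)=2^{1-d}a$, where $a=p_S(x^*)x^*\in\{\pm1\}^d$.
\end{lemma}
\begin{proof}
By definition $y^\top x^*>0$, while $y^\top x<0$ for every other $x$ with $x_1=x_1^*$. Therefore
\[
\sign(y^\top x)=\sign(y_1)x_1+2\cdot\one_{\{x=x^*\}}-2\cdot\one_{\{x=-x^*\}}~.
\]
The first term contributes nothing to $g_S(y)$, as $k\geq4$. Each of the others contributes $2^{-d}p_S(x^*)x^*$.
\end{proof}

\begin{lemma}\label{lem:maj}
There are $\alpha\in[2^{-d},1]$, $\beta\geq0$ and $\gamma\geq(2k)^{-3/2}$, depending only on $d$ and $k$, with $\beta=0$ if $k=d$, such that every $a\in\{\pm1\}^d$ with $p_S(a)=\epsilon$ satisfies
\[
g_S(a)=\alpha\, a_S-\beta\, a_{[d]\setminus S}~,\qquad g_S(a_S)=\gamma\, a_S~.
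\]
\end{lemma}
\begin{proof}
For odd $m$ and odd $j\leq m$, the degree-$j$ Fourier coefficients of $\sign(x_1+\cdots+x_m)$ equal
\[
(-1)^{(j-1)/2}\,\frac{\binom{(m-1)/2}{(j-1)/2}}{\binom{m-1}{j-1}}\cdot\frac{2}{2^m}\binom{m-1}{(m-1)/2}
\]
\citep[Theorem 5.19]{od}. For even $m$, the coefficients are those for $m+1$, as one sees by averaging over the last variable. The $i$-th entry of $2g_S(a)$ is $p_S(a)a_i$ times the coefficient with $m=d$ and $j=|S\triangle\{i\}|$. This coefficient has sign $\epsilon$ for $j=k-1$, and sign $-\epsilon$ for $j=k+1$. The first identity follows, and $\alpha\geq2^{-d}$ by integrality. The same computation with $m=k$ gives $\gamma=2^{-k}\binom{k}{k/2}/(2k-2)$, and $2^{-k}\binom{k}{k/2}\geq(2k)^{-1/2}$.
\end{proof}

Call $w$ \emph{favorable} if $y=g_S(w)$ is an almost-dictator and the vector $a$ of \lemref{lem:dict} satisfies $p_S(a)=\epsilon$. Note that $p_S(a)=-\prod_{i\in S}\sign(y_i)$. Negating the first coordinate of $w$ negates every coordinate of $y$ except the first, and so it negates $p_S(a)$. By \thmref{thm:key} and scale invariance,
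\begin{equation}\label{eq:fav}
\Pr(w_0\text{ is favorable})~\geq~\tfrac12d^{-1500}~.
\end{equation}
Suppose that $w_0$ is favorable. Then $w_1=2g_S(w_0)$, and $w_2=2g_S(w_1)=2\cdot2^{1-d}a$. The third step uses the Fourier gap of majority, as in \citet{barak}, to cancel the coordinates outside $S$. Set
\begin{equation}\label{eq:etastar}
\eta^*=\frac{1}{1+2^{d-1}\beta}~,\qquad \rho^*=(1-\eta^*)2^{1-d}+\eta^*\alpha~\in~[2^{-d},1]~.
\end{equation}
Since $(1-\eta^*)2^{1-d}=\eta^*\beta$, \lemref{lem:maj} gives $w_3=2\rho^*a_S$, and then $w_4=2\gamma a_S$. By \eqref{eq:F}, the gradient at $w_4$ vanishes, and $F_S(w_4)=1-2k\gamma^2\leq1-1/(4k^2)$. \qed

\section{One-Hidden-Layer ReLU Neural Networks}\label{sec:layer}

With more neurons, we obtain perfect accuracy with high probability, for odd sizes as well. Consider the network and linear loss of \citet{ss}, with weight decay:
\[
N_\theta(x)=\sum_{j=1}^nu_j[w_j^\top x+b_j]_+~,\qquad L_S(\theta)=-\E_x[N_\theta(x)p_S(x)]+\tfrac12\norm{\theta}^2~.
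\]
All parameters are initialized independently from $\Ncal(0,\sigma^2)$. \emph{Layerwise training} consists of $T$ gradient steps on the hidden parameters $(w_j,b_j)_j$, followed by one step of size $1$ on the output weights $(u_j)_j$. Every step has noise level $\tau$. The weight decay plays the role of the quadratic term in \eqref{eq:F}. Its use to erase the initialization is common in analyses of layerwise training, see for example \citet{dls}.

We assume that $d$ is even. For odd $d$, one appends an irrelevant input bit.

\begin{theorem}\label{thm:net}
There is a universal constant $C$ with the following property. For every large even $d$ and every $3\leq k\leq d$, there are $T\leq d^5$ and step sizes $\eta_0,\ldots,\eta_{T-1}\in(0,1]$ such that for every $S$ of size $k$, every $\sigma>0$, every $0\leq\tau\leq3^{-d}\sigma$ and every width $d^C\leq n\leq2^d$, layerwise training returns, with probability at least $1-2^{-d}$, a network with
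\[
\sign(N_\theta(x))=p_S(x)\qquad\text{for all }x\in\{\pm1\}^d~.
\]
\end{theorem}

The neurons evolve independently, and after three steps an inverse-polynomial fraction of them is aligned with the parity. Their norms may be exponentially small, and with noise the fourth step of \thmref{thm:single} would destroy the alignment. We replace that step by a sequence of increasing step sizes, under which these neurons grow while keeping their direction. The last step is analyzed by averaging over sign changes, as \citet{achk} do for Rademacher weights.

The noise does have to be exponentially small. The following proposition adapts the argument of \citet{ss} to our two settings.

\begin{proposition}\label{prop:noise}
Let $\tau>0$ and $T\geq1$, and let the step sizes be arbitrary numbers in $(0,1]$.
\begin{enumerate}
\item[(a)] For the single neuron of \secref{sec:single}, $\Pr\left(F_S(w_T)\leq1-e^{-k/8}\right)\leq(22d+4\sqrt{dT}/\tau)\,e^{-k/8}$.
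\item[(b)] For layerwise training with $k\geq3$, $\Pr_{\theta,x}\left(\sign(N_\theta(x))=p_S(x)\right)\leq\frac12+3(d+1)\sqrt{nT}\,(1+\sigma/\tau)\,e^{-k/8}$.
\end{enumerate}
\end{proposition}

Thus, for $k=\Omega(d)$, the same polynomial-size network and step sizes achieve perfect accuracy when $\tau/\sigma\leq3^{-d}$, and accuracy at most $\frac12+e^{-\Omega(d)}$ when $\tau/\sigma\geq e^{-k/9}$.

\section{Conclusion and Open Questions}\label{sec:conclusion}

At a Gaussian initialization, the part of the gradient that depends on a large parity is exponentially small. We showed that gradient descent can nevertheless use it to reach a discrete weight vector, and then to learn the parity. In the settings we studied, the hardness is caused by the perturbation.

Our proofs use two initial steps of size exactly $1$, and a third step tuned to $d$ and $k$. We do not know whether a single neuron learns with a constant step size such as $1/2$, or under gradient flow. We also do not settle the case of the linear loss without weight decay, where nothing erases the initialization and unperturbed gradient descent may well fail. Finally, it would be interesting to find the true exponent in \thmref{thm:key}.

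\appendix

\section{Proofs from \secref{sec:single}}

This appendix proves \thmref{thm:key}. Integrals of random trigonometric products are a standard tool for signed sums \citep{bcp}, and the role of resonant frequencies is familiar from Littlewood--Offord theory \citep{rv}.

\subsection{An Integral Representation}

Write $w=(s_1,s_2,v)$ with $v=(v_3,\ldots,v_d)$, and set
\[
N=d-2~,\qquad\mu=2/\pi~,\qquad\kappa=\mu^N~,\qquad\omega_0=1.13^N~,\qquad R=16^d~.
\]
Let $\phi_i=\sin$ for $i\in S$ and $\phi_i=\cos$ otherwise. With all indices ranging over $3,\ldots,d$, define
\[
Q(t)=\prod_j\phi_j(tv_j)~,\qquad Q_i(t)=\phi_i'(tv_i)\prod_{j\neq i}\phi_j(tv_j)~,
\]
\[
H(t)=|Q(t)|+\sum_i|Q_i(t)|~,\qquad Z=\int_d^RH(t)\frac{dt}{t}~.
\]
We have $\E_x[p_S(x)\cos(tw^\top x)]=(-1)^{k/2}\prod_{i=1}^d\phi_i(tw_i)$. Differentiating in $w$ and using $\sign(z)=\frac2\pi\int_0^\infty\sin(tz)\frac{dt}{t}$, we get $g_S(w)=\frac{\epsilon}{\pi}y$, where
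\begin{equation}\label{eq:y}
y=\int_0^\infty\Big(\cos(ts_1)\sin(ts_2)Q(t),~\sin(ts_1)\cos(ts_2)Q(t),~\big(\sin(ts_1)\sin(ts_2)Q_i(t)\big)_{i\geq3}\Big)\frac{dt}{t}~.
\end{equation}
Nonzero multiples of almost-dictators are almost-dictators, so it suffices to study $y$.

Split $y=y^{\rm lo}+y^{\rm hi}+y^{\rm tail}$ according to the ranges $[0,d]$, $[d,R]$ and $[R,\infty)$. Clearly $\|y^{\rm hi}\|_1\leq2Z$. By a union bound, except with probability $2^{-d}$ we have $|w^\top x|\geq4^{-d}$ for all $x$. Since $|\int_R^\infty\sin(tz)\frac{dt}{t}|\leq2/(R|z|)$, we then have $\|y^{\rm tail}\|_1\leq2d\,4^{-d}\leq\kappa$. We use this bound freely below, and subtract $2^{-d}$ from the final probability.

The following criterion will identify almost-dictators.

\begin{lemma}\label{lem:criterion}
Let $b_0\neq0$, $b=(b_3,\ldots,b_d)$ and $0<\Delta\leq1$, with $|b_i|\geq\Delta|b_0|$ for all $i$. Suppose that
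\begin{equation}\label{eq:criterion}
q_2\geq1\qquad\text{and}\qquad q_2+\norm{b}_1/|b_0|-q_1\in[\Delta/2,\,3\Delta/2]~.
\end{equation}
Then $q_1\geq q_2$, and every vector within $\ell_1$ distance $\Delta|b_0|/10$ of $(b_0q_1,b_0q_2,b)$ is an almost-dictator.
\end{lemma}
\begin{proof}
The first claim holds since $\norm{b}_1/|b_0|\geq N\Delta$. For a vector $y'$ within the stated distance, $\sum_{i\geq2}|y'_i|-|y'_1|$ lies between $0.4\Delta|b_0|$ and $1.6\Delta|b_0|$, whereas $2\min_{i\geq2}|y_i'|\geq1.8\Delta|b_0|$.
\end{proof}

\subsection{High Frequencies}

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(a)] For $|t|\geq d$, fixed phases $\theta_i$, and $\psi_i\in\{\sin,\cos\}$, we have $\E_v\prod_{i\geq3}|\psi_i(\theta_i+tv_i)|\leq2\kappa$. In particular, $\E Z\leq6d^2\kappa$.
\item[(b)] For $t\geq\omega_0/2$,
\[
\int_{t'\in[d,R],~|t'-t|\geq d}\E\left[|Q(t)|H(t')\right]\frac{dt'}{t'}~\leq~6d^2\kappa^2~.
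\]
\end{enumerate}
\end{lemma}
\begin{proof}
Both $|\sin z|$ and $|\cos z|$ have Fourier series of the form $\mu\big(1+2\sum_{j\geq1}\pm c_j\cos(2jz)\big)$, where $c_j=1/(4j^2-1)$ and $\sum_jc_j=1/2$. Hence each factor in (a) has mean at most $\mu(1+e^{-2d^2})$. This proves (a), since $H$ has fewer than $d$ terms and $2\ln R<5.6d$.

For (b), call a pair of positive integers $(j,l)$ \emph{close} if $|jt-lt'|<d/2$. As $t,t'\geq d$, each $j$ is close to at most one $l$, and conversely. Multiplying the two Fourier series gives, for $\psi,\tilde\psi\in\{\sin,\cos\}$,
\[
\E|\psi(tv_i)\tilde\psi(t'v_i)|~\leq~\mu^2\left(1+\Sigma+O(e^{-d^2/2})\right)~,\qquad\text{where }\Sigma=2\sum_{(j,l)\text{ close}}c_jc_l~.
\]
The pair $(1,1)$ is not close, so $\Sigma\leq2\big(2c_1c_2+c_2\sum_{j\geq2}c_j\big)=1/9$. Hence $\E[|Q(t)|H(t')]\leq2d\kappa^2(10/9)^N$.

If there is no close pair with $j,l\leq d$, then $\Sigma\leq4c_1\sum_{j>d}c_j\leq1/(3d)$, and the bound improves to $2d\kappa^2$. The remaining $t'$ lie in $d^2$ intervals, each of measure at most $2d/t$ under $dt'/t'$. The integral is therefore at most
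\[
2d\kappa^2\left(\ln R+(10/9)^N\cdot4d^3/\omega_0\right)~\leq~6d^2\kappa^2~,
\]
because $10/9<1.13$.
\end{proof}

Let $J_\omega=[\omega-2d,\omega+2d]$ and $W(\omega)=\int_{[d,R]\setminus J_\omega}H(t)\frac{dt}{t}$. The next lemma produces a dominant window.

\begin{lemma}\label{lem:high}
With probability at least $d^{-22}$ over $v$, there is $\omega\in[\omega_0,2^d]$ such that $b_0=\frac1\omega\int_{J_\omega}Q$ and $b_i=\frac1\omega\int_{J_\omega}Q_i$ satisfy
\[
|b_0|\geq d^{20}\kappa~,\qquad d^{-4}\leq|b_i/b_0|\leq d^4\quad(i\geq3)~,\qquad W(\omega)\leq d^5\kappa~.
\]
\end{lemma}
\begin{proof}
Let $\lambda=d^{20}\kappa$ and $K=d^3$. For phases $\theta=(\theta_3,\ldots,\theta_d)$, let $\Pi(t)=\prod_i\phi_i(\theta_i+tv_i)$, and define the following functions of $(\theta,v)$:
\[
X=\int_{-2d}^{2d}\Pi(t)\,dt~,\quad X_i=\frac{\partial X}{\partial\theta_i}~,\quad Y=\int_{-d}^d|\Pi(t)|\,dt~,\quad Y'=\int_{d\leq|t|\leq2d}|\Pi(t)|\,dt~.
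\]
At $\theta=\omega v$ we have $\Pi(t)=Q(\omega+t)$, $X=\omega b_0$ and $X_i=\omega b_i$.

\emph{Step 1: independent phases.} Let $\theta$ be uniform on $[0,2\pi)^N$ and independent of $v$. Conditionally on $v$, both $|X|$ and $|X_i|$ have mean at most $4d\kappa$. The event $B=\{|\Pi(0)|\geq1.15^N\kappa\}$ depends only on $\theta$, and $\Pr(B)\leq1.15^{-N}$.

Under the probability measure with density $|\Pi(0)|/\kappa$, the variables $\ln|\phi_i(\theta_i)|$ are i.i.d., with mean $\int_0^{\pi/2}\sin z\,\ln(\sin z)\,dz=\ln(2/e)$. Since $\pi/e>1.15$, we have $2/e>1.15\mu$. The law of large numbers thus gives $\E[|\Pi(0)|\one_B]=(1-o(1))\kappa$. Moreover, $\E[X\mid\theta]=\Pi(0)\int_{-2d}^{2d}e^{-Nt^2/2}dt$. Therefore
\[
\E[|X|\one_B]~\geq~(1-o(1))\sqrt{2\pi/N}\,\kappa~\geq~2\kappa/\sqrt d~.
\]
Let $\mathcal G$ be the event that the five conditions below hold. After each condition, we bound the contribution of its failure to $\E[|X|\one_B]$.
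\begin{enumerate}
\item[(i)] $|X|\geq4\lambda\omega_0$. The contribution is at most $4\lambda\omega_0\Pr(B)\leq4\lambda(1.13/1.15)^N$.
\item[(ii)] $Y'\leq|X|/4$. By \lemref{lem:moments}(a), the contribution is at most $4\E[Y'\one_B]\leq16d\kappa\Pr(B)$.
\item[(iii)] $|X|/K\leq|X_i|\leq K|X|$ for all $i$. For one $i$, failure of the upper bound contributes at most $\E|X_i|/K$. For the lower bound, fix all variables except $\theta_i$. Then $X=A\sin(\theta_i+c)$ and $X_i=A\cos(\theta_i+c)$ for some $A,c$. Since $\E[|\sin\theta_i|\one_{\{|\cos\theta_i|<1/K\}}]=\mu/K$, failure contributes at most $\E|X|/K$. The total is at most $8d^2\kappa/K=8\kappa/d$.
\item[(iv)] With $\theta$ fixed, moving $v$ by at most $2\pi/\omega_0$ in $\ell_\infty$ changes each of $X,Y,X_3,\ldots,X_d$ by at most $|X|/(4K)$. Such a move changes each trigonometric factor $f_j$ by at most $\delta=4\pi d/\omega_0$, and hence their product by at most $\prod_j(|f_j|+\delta)-\prod_j|f_j|$. The contribution is thus at most $4K\cdot d\cdot4d\,((\mu+\delta)^N-\mu^N)$.
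\item[(v)] $\norm{v}_\infty\leq d$. The contribution is at most $4d\kappa\Pr(\norm{v}_\infty>d)$.
\end{enumerate}
Each contribution is $o(\kappa/\sqrt d)$, so $\E[|X|\one_{\mathcal G}]\geq\kappa/\sqrt d$.

\emph{Step 2: actual phases.} For $\omega\geq\omega_0$, let $E_\omega$ be the set of $v$ such that at the point $(\omega v,v)$,
\[
|X|\geq\lambda\omega~,\qquad Y\geq\lambda\omega~,\qquad (2K)^{-1}\leq|X_i/X|\leq2K\quad\text{for all }i~.
\]
This set is empty for $\omega>2^d$, because $|X|\leq4d$.

Let $\zeta$ be uniform on $[0,2\pi)^N$ and independent of $v$, and put $\tilde v=v+\zeta/\omega$. Then $\theta=\omega\tilde v\bmod2\pi$ is uniform and independent of $v$. Suppose that $(\theta,v)\in\mathcal G$ and $|X(\theta,v)|\geq2\lambda\omega$. Condition (ii) gives $Y\geq\frac34|X|$, so (iii) and (iv) imply that $\tilde v\in E_\omega$. On $\{\norm{v}_\infty\leq d\}$, the shift by $\zeta/\omega$ changes the Gaussian density by a factor of at most $2$. Hence $\Pr(E_\omega)\geq\frac12\Pr(\mathcal G,\,|X|\geq2\lambda\omega)$. Integrating and using (i),
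\[
\int_{\omega_0}^{2^d}\Pr(E_\omega)\,d\omega~\geq~\frac12\E\left[\left(\frac{|X|}{2\lambda}-\omega_0\right)\one_{\mathcal G}\right]~\geq~\frac{\kappa}{8\lambda\sqrt d}~.
\]

\emph{Step 3: the other frequencies.} Since $\one_{E_\omega}\leq\frac{1}{\lambda\omega}\int_{\omega-d}^{\omega+d}|Q(t)|\,dt$, \lemref{lem:moments}(b) gives
\[
\int_{\omega_0}^{2^d}\E[\one_{E_\omega}W(\omega)]\,d\omega~\leq~\frac{d\cdot2d\cdot6d^2\kappa^2}{\lambda}~.
\]
Let $E'_\omega=E_\omega\cap\{W(\omega)\leq d^5\kappa\}$. By Markov's inequality,
\[
\int_{\omega_0}^{2^d}\Pr(E'_\omega)\,d\omega~\geq~\frac{\kappa}{8\lambda\sqrt d}-\frac{12\kappa}{\lambda d}~\geq~\frac{\kappa}{10\lambda\sqrt d}~.
\]
If $v\in E_{\omega'}$ and $|\omega-\omega'|>3d$, then $W(\omega)\geq\lambda\omega'/(\omega'+d)>d^5\kappa$. So for each $v$, the set $\{\omega:v\in E'_\omega\}$ has diameter at most $3d$. By Fubini's theorem, $\Pr(\bigcup_\omega E'_\omega)\geq\kappa/(30\lambda d^{3/2})\geq d^{-22}$.
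\end{proof}

\subsection{Low Frequencies}

Define $\Phi(v)=\int_0^dQ(t)\,dt$ and $\Psi(v)=-\int_0^dt^2Q(t)\,dt$. Then for every $i\geq3$,
\[
\partial_i\Phi=\int_0^dtQ_i(t)\,dt\qquad\text{and}\qquad\partial_i^2\Phi=\Psi~.
\]
Averaging over a symmetric random shift $\zeta$ of $v_3$ multiplies $Q(t)$ and each $Q_i(t)$ by $\E\cos(t\zeta)$. Also, $\cos(ts)$ and $\sin(ts)/(ts)$ are the characteristic functions of the uniform distributions on $\{\pm s\}$ and $[-s,s]$. Thus, for $s_1,s_2>0$, there are symmetric random variables $\zeta_1,\zeta_2,\zeta_3$, bounded by $s_1+s_2$, such that
\begin{equation}\label{eq:lo}
y^{\rm lo}=\Big(s_2\,\E_{\zeta_1}\Phi(v+\zeta_1e_3),~~s_1\,\E_{\zeta_2}\Phi(v+\zeta_2e_3),~~s_1s_2\,\E_{\zeta_3}\nabla\Phi(v+\zeta_3e_3)\Big)~,
\end{equation}
where $e_i$ denotes the $i$-th coordinate vector.

Let $f$ be $\Phi$, $\Psi$ or some $\partial_j\Phi$, viewed as a function of one coordinate with the others fixed and real. Then $f$ is entire, and $|f^{(l)}(0)|\leq d^{l+3}$ for all $l$. Its Taylor polynomial $\tilde f$ of degree $d^3$ therefore satisfies
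\begin{equation}\label{eq:taylor}
|f(z)-\tilde f(z)|~\leq~d^3\sum_{l>d^3}\frac{(2d^2)^l}{l!}~\leq~\kappa\qquad\text{for all complex }|z|\leq2d~.
\end{equation}
For $0<r\leq1$, call $v$ \emph{$r$-regular} if
\[
|f(v+ze_i)|\leq4(|f(v)|+\kappa)\quad\text{for all }f\in\{\Phi,\partial_3\Phi,\ldots,\partial_d\Phi\},\text{ all }i\geq3,\text{ and all complex }|z|\leq r~.
\]
For such $v$ and $f$, and a symmetric $\zeta$ with $|\zeta|\leq\delta\leq r/2$, Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
|\partial_if(v)|\leq\frac4r(|f(v)|+\kappa)~,\qquad|\E_\zeta f(v+\zeta e_3)-f(v)|\leq\frac{6\delta^2}{r^2}(|f(v)|+\kappa)~.
\end{equation}
The next lemma is a form of the principle that a polynomial is rarely much smaller than its derivative, see \citet{kane}.

\begin{lemma}\label{lem:regular}
The probability that $v$ is not $r$-regular is at most $d^8r+e^{-d}$.
\end{lemma}
\begin{proof}
We have $\norm{v}_\infty\leq d$ except with probability $e^{-d}$. Fix $f$, $i$ and the coordinates other than $v_i$. With probability at least $1-d^6r$, the point $v_i$ is at distance at least $d^3r$ from all roots of $\tilde f$ (the case $\tilde f\equiv0$ is trivial). Factoring $\tilde f$ then gives $|\tilde f(v_i+z)|\leq(1+d^{-3})^{d^3}|\tilde f(v_i)|\leq e|\tilde f(v_i)|$ for $|z|\leq r$. Now apply \eqref{eq:taylor} and a union bound over $f$ and $i$.
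\end{proof}

\begin{lemma}\label{lem:low}
Let $M=d^{700}\kappa$, and suppose that $\Pr(|\Phi(v)|\geq M)\geq d^{-23}$. Then with probability at least $d^{-56}$, the vector $v$ is $d^{-65}$-regular and
\[
|\Phi(v)|\geq d^{564}\kappa~,\qquad d^{-70}\leq|\partial_i\Phi(v)/\Phi(v)|\leq d^{66}\quad(i\geq3)~.
\]
\end{lemma}
\begin{proof}
The main step is to show that $\Psi$ is often not much smaller than $\Phi$. Let $\mathcal U$ be the set of $v$ with $|\Phi|\geq M$, $d\cdot|Q(d)|\leq M/2$, and $d^{-25}\leq|v_i|\leq d$ for all $i$. By the hypothesis and \lemref{lem:moments}(a), $\Pr(\mathcal U)\geq d^{-23}/2$. Integration by parts gives $\sum_iv_i\partial_i\Phi=\int_0^dtQ'(t)\,dt=d\cdot Q(d)-\Phi$, and hence
\[
\sum_{i\geq3}\left(v_i\partial_i\Phi-\one_{\{i\in S\}}\Phi\right)~=~d\cdot Q(d)-(k-1)\Phi~.
\]
On $\mathcal U$, the right side has magnitude at least $|\Phi|/2$. So for some fixed $i$, the compact set
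\[
\mathcal U_i=\left\{v\in\mathcal U:~|v_i\partial_i\Phi-\one_{\{i\in S\}}\Phi|\geq|\Phi|/(2d)\right\}
\]
has probability at least $d^{-24}/2$.

Fix a line in direction $e_i$ that meets $\mathcal U_i$, and let $f(z)$ be the value of $\Phi$ on this line at $v_i=z$. Let $\rho\in[d^{-25},d]$ be the least value of $|v_i|$ on the intersection. The intersection has one-dimensional Gaussian measure at most $e^{-\rho^2/2}$. Put $m=\max_{[-\rho,\rho]}|f''|$.

If $i\in S$, then $f$ is odd and $zf'(z)-f(z)=\int_0^zsf''(s)\,ds$. If $i\notin S$, then $f$ is even and $zf'(z)=z\int_0^zf''(s)\,ds$. In both cases, the definition of $\mathcal U_i$ gives
\[
M~\leq~|f(\pm\rho)|~\leq~2d\rho^2m~\leq~2d^3m~.
\]
Comparing $f$ with its linear interpolant at $\pm\rho$, we also get $\max_{[-\rho,\rho]}|f|\leq|f(\rho)|+\rho^2m/2\leq3d^3m$.

The Markov brothers' inequality states that a polynomial $P$ of degree at most $l$ satisfies $\max|P'|\leq(l^2/\rho)\max|P|$ on $[-\rho,\rho]$. Apply it to the Taylor polynomial $P$ of $f''$ from \eqref{eq:taylor}. It follows that $|P|\geq\frac34\max|P|$ on a subinterval of length $\rho/(4d^6)$. On this subinterval, $|f''|\geq\frac34(m-\kappa)-\kappa\geq m/2$, and so
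\begin{equation}\label{eq:curved}
|\Psi|~\geq~d^{-4}\max\{|\Phi|,M\}~.
\end{equation}
The subinterval has Gaussian measure at least $d^{-31}e^{-\rho^2/2}/11$. Integrating over all lines, \eqref{eq:curved} holds with probability at least $d^{-31}\Pr(\mathcal U_i)/11\geq d^{-55}/22$.

By \lemref{lem:regular}, with probability at least $d^{-56}$, \eqref{eq:curved} holds and $v$ is $d^{-65}$-regular. For \emph{every} $j\geq3$ we have $\Psi=\partial_j^2\Phi$, so \eqref{eq:cauchy} yields
\[
|\Psi|\leq4d^{65}(|\partial_j\Phi|+\kappa)\qquad\text{and}\qquad|\partial_j\Phi|\leq4d^{65}(|\Phi|+\kappa)~.
\]
The first inequality and \eqref{eq:curved} give $|\partial_j\Phi|\geq d^{-70}\max\{|\Phi|,M\}$. The second then gives $|\Phi|\geq d^{-136}M$ and $|\partial_j\Phi|\leq d^{66}|\Phi|$.
\end{proof}

\subsection{Proof of \thmref{thm:key}}

\paragraph{Case 1: $\Pr(|\Phi|\geq M)\geq d^{-23}$.} By \lemref{lem:moments}(a), with probability at least $d^{-57}$, the vector $v$ satisfies the conclusion of \lemref{lem:low} as well as $Z\leq d^{60}\kappa$. Fix such a $v$, and set
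\[
b_0=\Phi(v)~,\quad b=\nabla\Phi(v)~,\quad\Delta=d^{-70}~,\quad h=d^{-201}~,\quad q_j=1/s_j~.
\]
Suppose that $s_2\in[h/2,h]$ and that $q_1$ satisfies \eqref{eq:criterion}. Since $\norm{b}_1/|b_0|\leq d^{67}$, we have $s_1\in[h/3,h]$. Given $s_2$, the admissible $s_1$ form an interval of length at least $\Delta h^2/9$. So these pairs $(s_1,s_2)$ have probability $\Omega(h^3\Delta)=\Omega(d^{-673})$.

By \eqref{eq:lo}, and \eqref{eq:cauchy} with $\delta=2h$ and $r=d^{-65}$,
\[
\norm{\frac{y^{\rm lo}}{s_1s_2}-(b_0q_1,b_0q_2,b)}_1~\leq~48h^2d^{130}\left(\frac6h+d^{67}\right)|b_0|~=~O(d^{-71})|b_0|~.
\]
Also, $\|y^{\rm hi}+y^{\rm tail}\|_1/(s_1s_2)=O(d^{462}\kappa)=O(d^{-102})|b_0|$. By \lemref{lem:criterion}, $y$ is an almost-dictator. This has total probability $\Omega(d^{-730})$.

\paragraph{Case 2: $\Pr(|\Phi|\geq M)<d^{-23}$.} By Lemmas~\ref{lem:moments}(a) and~\ref{lem:regular}, with probability at least $d^{-22}/2$, the vector $v$ satisfies the conclusion of \lemref{lem:high}, is $d^{-31}$-regular, and has $|\Phi|<M$ and $Z\leq d^{26}\kappa$. Fix such a $v$, together with $\omega,b_0,b$ from \lemref{lem:high}, and set
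\[
\Delta=d^{-4}~,\quad h=d^{-701}~,\quad q_j=\cot(\omega s_j)~.
\]
Let $s_1,s_2\in(0,h]$. By \eqref{eq:lo}, regularity and \eqref{eq:cauchy}, $\|y^{\rm lo}\|_1=O(hM+h^2d^{32}M)\leq\kappa$. The frequencies in $[d,R]\setminus J_\omega$ contribute at most $2W(\omega)\leq2d^5\kappa$ to $\norm{y}_1$. On $J_\omega$, replace $ts_1$, $ts_2$ and $1/t$ in \eqref{eq:y} by $\omega s_1$, $\omega s_2$ and $1/\omega$. The resulting error is at most $2(4dh+2d/\omega)Z\leq\kappa$. Altogether,
\[
\norm{y-\sin(\omega s_1)\sin(\omega s_2)\,(b_0q_1,b_0q_2,b)}_1~\leq~3d^5\kappa~\leq~3d^{-15}|b_0|~.
\]
Suppose that $q_2\in[1,2]$ and that $q_1$ satisfies \eqref{eq:criterion}. Then $1\leq q_1\leq2+d^5$, so $|\sin(\omega s_1)\sin(\omega s_2)|=\Omega(d^{-5})$. After dividing by this factor, the error is $O(d^{-10})|b_0|$. By \lemref{lem:criterion}, $y$ is an almost-dictator.

Since $\omega$ is exponentially large, complete periods of $s\mapsto\cot(\omega s)$ cover at least half of $(0,h]$. For $s$ uniform on a period, $\cot(\omega s)$ has the standard Cauchy distribution. The admissible pairs $(s_1,s_2)$ therefore have probability $\Omega(h^2\Delta d^{-10})$, and the total probability is $\Omega(d^{-1438})$.

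In both cases, the probability exceeds $d^{-1500}$ after subtracting $2^{-d}$. \qed

\section{Proofs from \secref{sec:layer}}

Let $D=d+1$ and $z=(x,1)$, and write $v=(w,b)\in\reals^D$ for the hidden parameters of one neuron. Define
\[
G(v)=\E_x\left[p_S(x)[v^\top z]_+\right]~,\qquad\Gamma(v)=\nabla G(v)=\tfrac12\E_x\left[p_S(x)\,s(v^\top z)\,z\right]~.
\]
Here $s$ is the sign function, with $s(0)\in[-1,1]$ determined by the derivative of the ReLU at $0$. We have $G(v)=v^\top\Gamma(v)$, and $\norm{\Gamma(v)}\leq1/2$ by Bessel's inequality. The neurons evolve independently, according to
\[
v_{t+1}=(1-\eta_t)v_t+\eta_tu\,\Gamma(v_t)-\xi_t~,
\]
and the last step replaces $u$ by $G(v_T)$ plus noise.

\subsection{Proof of \thmref{thm:net}}

Scaling the initialization and the noise by a positive constant scales all iterates by that constant, so we take $\sigma=1$. Let $A=S$ if $k$ is even, and $A=S\cup\{D\}$ otherwise. Then $\ell=|A|$ is even and at least $4$, and $p_A(z)=p_S(x)$. An even function on $\{\pm1\}^D$ has the same mean as its restriction to $z_D=1$. Hence $\Gamma(v)=g_A(v)$ whenever $v^\top z\neq0$ for all $z$. We use the notation of \secref{sec:single} with $(D,A,\ell)$ in place of $(d,S,k)$.

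\paragraph{Step sizes.} Let $(\eta_0,\eta_1,\eta_2)=(1,1,\eta^*)$ and $\rho_3=\rho^*$, as in \eqref{eq:etastar}. For $t\geq3$, as long as $\rho_t<\gamma/2$, set
\[
\eta_t=\rho_t/D^2~,\qquad\rho_{t+1}=(1-\eta_t)\rho_t+\eta_t\gamma~.
\]
Let $T$ be the first $t\geq3$ with $\rho_t\geq\gamma/2$. Since $\rho_3\geq2^{-D}$ and $\rho_{t+1}\geq(1+\gamma/(2D^2))\rho_t$, we have $T=O(D^{4.5})\leq d^5$.

\paragraph{A favorable neuron.} Let $\nu=D3^{-d}$. Let $\mathcal E$ be the event that the initial output weight satisfies $|u|\leq D$, and that all noise terms of the neuron, including the last, have norm at most $\nu$. Then $\Pr(\mathcal E)\geq1-e^{-\Omega(D^2)}$. Suppose that $\mathcal E$ holds, that $u\in[1,2]$, and that $v_0$ is favorable, with associated sign vector $a$. We claim that $G(v_T)\geq1/(32D^2)$.

Let $y_t=v_t/u$. Almost surely $\Gamma(v_0)=g_A(v_0)$, so $y_1$ is within $\nu$ of $g_A(v_0)$. By \lemref{lem:dict} and integrality, $|g_A(v_0)^\top z|\geq2^{-D}>\sqrt D\nu$ for all $z$. The noise therefore changes no sign, and $y_2$ is within $\nu$ of $2^{1-D}a$. Since $D$ is odd, $|a^\top z|\geq1$, and again the noise changes no sign. Hence $y_3$ is within $2\nu$ of $\rho_3a_A$.

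Write $y_t=\tilde\rho_ta_A+r_t$ with $r_t\perp a_A$. We show by induction that for $3\leq t\leq T$,
\begin{equation}\label{eq:ind}
|\tilde\rho_t-\rho_t|\leq t\nu\qquad\text{and}\qquad\norm{r_t}\leq\rho_t/D+t\nu~.
\end{equation}
This holds for $t=3$. Assume it for some $t<T$. As $\rho_t\geq2^{-D}$, we have $|r_t^\top z|<\tilde\rho_t$ for all $z$. So $y_t^\top z$ has the sign of $a_A^\top z$ outside the set $\Lambda=\{z:a_A^\top z=0\}$. On $\Lambda$, we have $p_A(z)=(-1)^{\ell/2}p_A(a)=-1$. By \lemref{lem:maj},
\[
\Gamma(y_t)=\gamma a_A-h_t~,\qquad\text{where }h_t=\tfrac12\E_x\left[\one_\Lambda(z)\,s(r_t^\top z)\,z\right]~.
\]
Here $h_t\perp a_A$ and $\norm{h_t}\leq1/2$. The first bound in \eqref{eq:ind} for $t+1$ follows at once.

For the second bound, let $z$ be uniform on $\Lambda\subseteq\{\pm1\}^D$. Its covariance is block diagonal, equal to $\frac{\ell}{\ell-1}(I-a_Aa_A^\top/\ell)$ on the coordinates in $A$ and to the identity on the others. Thus $\E(r_t^\top z)^2\geq\norm{r_t}^2$. Since $|r_t^\top z|\leq\sqrt D\norm{r_t}$, this gives $\E|r_t^\top z|\geq\norm{r_t}/\sqrt D$. The set $\Lambda$ has measure at least $(2D)^{-1/2}$, so
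\[
h_t^\top r_t~=~\tfrac12\E_x\left[\one_\Lambda(z)\,|r_t^\top z|\right]~\geq~\norm{r_t}/(3D)~.
\]
Using $\eta_t\leq1/4$, we obtain
\[
\norm{(1-\eta_t)r_t-\eta_th_t}^2~\leq~\norm{r_t}^2-\frac{\eta_t\norm{r_t}}{2D}+\frac{\eta_t^2}{4}~.
\]
If $\norm{r_t}\geq D\eta_t/2$, this is at most $\norm{r_t}^2$. Otherwise, it is at most $(D\eta_t)^2$. Hence $\norm{r_{t+1}}\leq\max\{\norm{r_t},\rho_t/D\}+\nu$, which completes the induction.

The formula for $\Gamma(y_t)$ also holds at $t=T$. Since $\gamma\ell\geq(8D)^{-1/2}$, \eqref{eq:ind} gives
\[
G(v_T)~\geq~\gamma\ell\tilde\rho_T-\tfrac12\norm{r_T}~\geq~\tfrac12\gamma\ell\rho_T~\geq~\tfrac14\gamma^2\ell~\geq~\frac{1}{32D^2}~,
\]
as claimed. Together with \eqref{eq:fav}, this shows that $m:=\E[\one_{\mathcal E}\,G(v_T)^2]\geq D^{-1505}$.

\paragraph{The output layer.} For $c\in\{\pm1\}^d$, let $R_c=\mathrm{diag}(c,1)$. Then $\Gamma(R_cv)=p_S(c)R_c\Gamma(v)$ and $G(R_cv)=p_S(c)G(v)$. The map $(u,v_0,(\xi_t)_t)\mapsto(p_S(c)u,R_cv_0,(R_c\xi_t)_t)$ preserves the distribution and the event $\mathcal E$, and sends $v_T$ to $R_cv_T$. Therefore the function
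\[
\psi(x)=\E\left[\one_{\mathcal E}\,G(v_T)\,[v_T^\top z]_+\right]
\]
is a constant multiple of $p_S(x)$. The constant is $\E_x[p_S(x)\psi(x)]=m$.

On $\mathcal E$, we have $\norm{v_T}\leq D/2+T\nu\leq D$, because $\eta_0=1$. So the variable averaged in $\psi$ is bounded by $D^3$. By Hoeffding's inequality, its empirical mean over the $n$ neurons is within $m/2$ of $mp_S(x)$ for all $x$, except with probability $2^{d+1}\exp(-nm^2/(8D^6))$. This is at most $2^{-d-1}$ if $C$ is large enough. Since $n\leq2^d$, the event $\mathcal E$ holds for all neurons except with probability $2^{-d-1}$. In that case, the noise in the output weights changes $N_\theta(x)/n$ by at most $\nu D^{3/2}<m/2$. Hence $p_S(x)N_\theta(x)>0$ for all $x$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

By Theorems 3 and 6 of \citet{ss}, for isotropic Gaussian weights, with or without a bias, the Fourier coefficient of $\one_{\{w^\top x+b>0\}}$ at a set of size $j\geq2$ has second moment at most $8e^{-j/4}$. Hence, at an isotropic Gaussian point,
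\[
\E\norm{g_S(w)}^2\leq11d\,e^{-k/4}\qquad\text{and}\qquad\E\norm{\Gamma(v)}^2\leq11D\,e^{-k/4}~.
\]
Let $P$ be the law of the training trajectory. Let $P_0$ be its law when the terms $g_S$, $\Gamma$ and $G$ are deleted from the updates. Under $P_0$, each hidden weight vector is an isotropic Gaussian with variance at most $\sigma^2+T\tau^2$ per coordinate, independent of the output weights. By the chain rule, $KL(P_0\|P)$ is $1/(2\tau^2)$ times the sum of the expected squared norms, under $P_0$, of the deleted terms. By Pinsker's inequality, the two laws differ in total variation by at most $\sqrt{KL(P_0\|P)/2}$.

For (a), this gives $KL(P_0\|P)\leq22dTe^{-k/4}/\tau^2$. By \eqref{eq:F}, $F_S(w)\geq1-2\norm{g_S(w)}^2$. Markov's inequality then bounds the probability of the event under $P_0$ by $22d\,e^{-k/8}$.

For (b), the norm and the direction of an isotropic Gaussian are independent, so $\E G(v)^2\leq\E\norm{v}^2\cdot\E\norm{\Gamma(v)}^2$. Thus
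\[
KL(P_0\|P)~\leq~\frac{11nDe^{-k/4}}{2\tau^2}\left(T\sigma^2+D(\sigma^2+T\tau^2)\right)~\leq~11nD^2T\left(1+\frac{\sigma^2}{\tau^2}\right)e^{-k/4}~.
\]
Under $P_0$, the final output weights are symmetric and independent of the hidden layer, so the prediction is correct with probability at most $1/2$. \qed

\end{document}
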